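# Cutset Shape for Reduced Cutset Coding of the Ising Model: A Converse for All Cutsets, Sharp at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much Reduced Cutset Coding (RCC) can gain by abandoning the lines and strips of Reyes and Neuhoff. The source is the zero-field Ising model on a square grid with edge parameter $\theta>0$. We allow cutsets of any shape and any number of coding stages, provided that each stage has treewidth at most $w$ and uses a nearest-neighbor coding distribution. For every fixed $\theta$, the least redundancy per pixel has order $1/w$. For $\theta$ up to and including the critical value, and large $w$, perforating the strips beats every choice of lines and strips by a constant factor. As $\theta\to0$ and $w\to\infty$ we find the exact constants. The least redundancy is asymptotic to $\theta^8/(2w)$ nats for lines and strips, $\theta^8/(3w)$ for arbitrary cutsets, and $\theta^8/(4w)$ for three or more stages.

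## 1 Introduction

A Markov random field (MRF) on a grid is a natural image model, but the probabilities that an arithmetic encoder needs are in general expensive to compute. Reduced Cutset Coding [2, 4] splits the sites into a cutset $U$ and a remainder $W$, each thin enough for Belief Propagation (BP). The cutset is coded with a *reduced MRF*, that is, an MRF on the subgraph induced by $U$. The remainder is coded with its true conditional distribution. The redundancy is the divergence from the marginal on $U$ to the reduced MRF.

Reyes and Neuhoff [1] take $U$ to consist of horizontal *lines* of height $n_L$, separated by *strips* of height $n_S$. For a very tall image with $N$ columns, their decomposition gives the redundancy per pixel as

$$\frac{D^{\rm line}_{n_L}+I_{n_S}}{N(n_L+n_S)}. \tag{1}$$

Here $D^{\rm line}_{n_L}$ is the divergence from a line to its moment-matching reduced MRF, and $I_{n_S}$ is the information between two rows with $n_S$ rows between them. Under a complexity limit $n_L,n_S\le w$, they recommend $n_L=n_S=w$. In later experiments [3] they obtained better rates with *1-sided coding*, in which each block of rows is coded given the block above it.

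These shapes were chosen for convenience, and it is natural to ask whether some other shape does much better. We answer this for the zero-field ferromagnetic Ising model, measuring complexity by treewidth. At any fixed temperature, no shape and no number of stages improves the order $1/w$. The constant can be improved for large $w$ whenever $\theta$ is at most the critical value, which includes the value $0.4$ simulated in [1]. In the limit of small $\theta$ and large $w$, the least redundancies are as follows.

| Class of codes | Redundancy in units of $\theta^8/w$ |
|---|---|
| Lines of height one [2] | $2$ |
| Lines and strips [1] | $1/2$ |
| 1-sided model-based coding [3] | at least $1/2$ |
| All cutsets | $1/3$ |
| Three stages, or any larger number | $1/4$ |

The proofs rest on one observation. Redundancy arises when two nonadjacent coded pixels are joined by a short path of pixels not yet coded. We call such a path a *bridge*. An isolated pixel or domino creates no short bridge, yet removing it from a strip helps to lower the treewidth. A converse therefore cannot simply count the edges that leave the cutset. It requires an inequality between treewidth and the number of short bridges, and we prove one with the best leading constants.

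Conditioning on variables to lower treewidth is the $w$-cutset idea; see Bidyuk and Dechter [5]. Crossing families of paths were used to certify large treewidth by Reed and Wood [6], and Eppstein [7] studied minors of grids with deleted vertices. Our count of crossings uses the classical ordering of subtrees of a tree; see Gavril [8]. To our knowledge, no converse over all cutsets was previously known for RCC.

Section 2 collects background and Section 3 states the theorems. Section 4 relates redundancy to bridges, and Section 5 relates bridges to treewidth. Section 6 gives the constructions.

## 2 Background

Logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and constants in $O(\cdot)$ are absolute. "Small" means below an absolute constant.

### 2.1 Graphs and the Ising Model

Let $G=(V,E)$ be the $M\times N$ grid, with site $(i,c)$ in row $i$ and column $c$. The source is

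$$P(x)\propto\exp\Big(\theta\sum_{ab\in E}x_ax_b\Big),\qquad x\in\{-1,1\}^V,\quad\theta>0,$$

and $P_U$ is its marginal on $U$. We write $\partial W$ for the set of sites outside $W$ with a neighbor in $W$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least $w$ for which all bags can have size at most $w+1$. BP on such a tree uses tables of size $2^{w+1}$ [9]. A band of $n\le N$ rows has treewidth $n$.

We use two standard facts, which rest on the FKG and Griffiths inequalities [10, Ch. 3].

* **(F1)** Conditioned on any set of spins, increasing functions have nonnegative covariance. Also, $\mathbb E[X_v\mid X_A]$ is increasing in $X_A$.
* **(F2)** Let $m_d$ be the mean of the central spin of a $(2d-1)\times(2d-1)$ box with plus boundary. If $A$ is at $\ell^\infty$ distance at least $d$ from $v$, then $|\mathbb E[X_v\mid X_A]|\le m_d$. Moreover, $m_d\to0$ when $\theta\le\theta_c=\frac12\log(1+\sqrt2)\approx0.4407$ [11, 12].

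### 2.2 Weak Dependence

For a function of spins, let $\partial_af$ be half the difference between its values at $x_a=1$ and $x_a=-1$. Let $\|f\|$ be the maximum of $|f|$. Call a positive distribution $\rho$ *$\delta$-weak* if $\rho(x)=\rho(-x)$ and

$$\sum_{b\ne a}\|\partial_a\partial_b\log\rho\|\le\delta\quad\text{for every }a.$$

Then $\partial_a\log\rho$ is odd and varies by at most $2\delta$, so $\|\partial_a\log\rho\|\le\delta$. The symmetric matrix $(\|\partial_a\partial_b\log\rho\|)$ dominates Dobrushin's influence matrix. For $\delta\le1/2$, Föllmer's covariance estimate [13] therefore gives

$$\operatorname{Var}_\rho f\le C\sum_a\|\partial_af\|^2. \tag{2}$$

Next let $T,U\subset V$ be disjoint, and let

$$Z(x_U)=\sum_{x_T}\exp\sum_{ab}J_{ab}x_ax_b,\qquad |J_{ab}|\le2\theta,$$

where $ab$ runs over the edges within $T\cup U$ that have an end in $T$. A *polymer* is a nonempty set of such edges that is connected through vertices of $T$ and has even degree at every vertex of $T$. Its weight is $\prod x_ax_b\tanh J_{ab}$, in which the spins of $T$ cancel. Up to a constant factor, $Z$ is the sum of the products of weights over all families of polymers that share no vertex of $T$.

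A *cluster* $K$ is a multiset of polymers connected through shared vertices of $T$, and $|K|$ counts its edges with multiplicity. For small $\theta$, the Kotecký–Preiss theorem [14], [10, Ch. 5] gives

$$\log Z=\text{const}+\sum_K\omega_K,\qquad \sum_{K\text{ touching }a,\ |K|=m}\|\omega_K\|\le(C\theta)^m. \tag{3}$$

Here $\omega_K$ is the product of the weights in $K$ times a numerical coefficient, which is $1$ for a single polymer. In particular,

$$\sum_{b\ne a}\|\partial_a\partial_b\log Z\|\le\sum_{m\ge2}m(C\theta)^m\le C\theta^2. \tag{4}$$

## 3 Reduced Cutset Coding in Stages

A *$k$-stage schedule* is a labeling $\lambda:V\to\{1,\dots,k\}$. Put $S_j=\lambda^{-1}(j)$ and $U_j=S_1\cup\dots\cup S_j$. The schedule has *width* at most $w$ if every $S_j$ induces a subgraph of treewidth at most $w$.

Let $E_j$ be the set of edges within $U_j$ that have an end in $S_j$. Stage $j$ is coded with

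$$q_j(x_{S_j}\mid x_{U_{j-1}})\propto\exp\Big(\sum_{ab\in E_j}J_{ab}x_ax_b+\sum_{a\in S_j}h_ax_a\Big), \tag{5}$$

where all the real parameters may be chosen separately. The redundancy of the schedule is

$$D(\lambda)=\sum_jD_j,\qquad D_j=\inf_{J,h}D\big(P_{U_j}\,\big\|\,P_{U_{j-1}}q_j\big).$$

The last stage contributes zero. For $k=2$ this is RCC with cutset $S_1$ and its moment-matching reduced MRF. We do not insist that $S_1$ disconnect the grid.

Define

$$\Delta_k(w)=\limsup_{N\to\infty}\ \limsup_{M\to\infty}\ \min_\lambda\frac{D(\lambda)}{MN},$$

where the minimum is over $k$-stage schedules of width at most $w$. For $k=\infty$ the number of stages is unrestricted. Define three further quantities in the same way:

* $\Delta_{\rm LS}(w)$, over periodic lines and strips with $1\le n_L,n_S\le w$;
* $\Delta_{\rm thin}(w)$, over those with $n_L=1$;
* $\Delta_{\rm 1S}(w)$, over schedules whose stages are successive blocks of $n\le w$ rows.

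The first theorem says that lines and strips have the optimal order.

**Theorem 3.1.** For every $\theta>0$ there is $\gamma(\theta)>0$ such that, for all $w\ge1$,
$$\frac{\gamma(\theta)}w\le\Delta_\infty(w)\le\Delta_2(w)\le\Delta_{\rm LS}(w)\le\frac{2\theta}w.$$

The second says that, up to the critical point, they do not have the optimal constant.

**Theorem 3.2.** For every $0<\theta\le\theta_c$ there are $\eta>0$ and $w_0$ such that $\Delta_2(w)\le(1-\eta)\Delta_{\rm LS}(w)$ for all $w\ge w_0$.

The third determines the constants at high temperature. It assumes no relation between $\theta$ and $w$.

**Theorem 3.3.** Let $\varepsilon=\theta^{2/3}+1/w$ be small. Then, each up to a factor $1+O(\varepsilon)$,
$$\Delta_{\rm thin}(w)=\frac{2\theta^8}{w},\qquad\Delta_{\rm LS}(w)=\frac{\theta^8}{2w},\qquad\Delta_2(w)=\frac{\theta^8}{3w},\qquad\Delta_k(w)=\frac{\theta^8}{4w}\quad(3\le k\le\infty).$$
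Moreover, $\Delta_{\rm 1S}(w)\ge(1-C\theta)\theta^8/(2w)$.

## 4 Moment Matching and Bridges

A *bridge* of a schedule is a simple path whose ends are distinct and nonadjacent, and whose interior sites all have larger labels than both ends. It *belongs to* stage $j$ if the larger of its two end labels is $j$. Its interior then lies outside $U_j$. Let $B_\ell$ be the number of bridges with $\ell$ edges, which we call $\ell$-bridges.

At every temperature, each short bridge has a cost that no choice of parameters can remove.

**Proposition 4.1.** For every $\theta>0$ there is $\gamma'(\theta)>0$ such that every schedule satisfies $D(\lambda)\ge\gamma'(\theta)(B_2+B_3+B_4)$.

*Proof.* Fix $j$ and $Q=P_{U_{j-1}}q_j$. Each site lies on a bounded number of paths of length at most 4. Among the bridges of length at most 4 belonging to stage $j$, we can therefore select a fraction at least $1/C$ that are pairwise disjoint and nonadjacent. Call their ends $a_i\in S_j$ and $b_i\in U_j$, for $i=1,\dots,m$.

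Let $Y_i$ be the spins on $U_j\setminus\{b_i,a_i,a_{i+1},\dots,a_m\}$. These include all neighbors of $a_i$ in $U_j$. Under $Q$, the law of $X_{a_i}$ given $(X_{b_i},Y_i)$ thus depends only on $Y_i$. The chain rule, Pinsker's inequality and Cauchy–Schwarz give

$$D(P_{U_j}\|Q)\ge\frac12\sum_i\mathbb E\operatorname{Var}\big(\mathbb E[X_{a_i}\mid X_{b_i},Y_i]\,\big|\,Y_i\big)\ge\frac12\sum_i\mathbb E\big[\operatorname{Cov}(X_{a_i},X_{b_i}\mid Y_i)^2\big],$$

with all moments taken under $P$.

Take a shortest path from $a_i$ to $b_i$ within the vertex set of their bridge. Let $Y'$ be all spins off this path, so that $Y'$ includes $Y_i$. By the law of total covariance and (F1),

$$\operatorname{Cov}(X_{a_i},X_{b_i}\mid Y_i)\ge\mathbb E\big[\operatorname{Cov}(X_{a_i},X_{b_i}\mid Y')\,\big|\,Y_i\big].$$

Given $Y'$, the path is a binary Markov chain with strictly positive correlation at each step, so its ends have positive covariance. There are only finitely many possibilities for its length and its external fields. The covariance is therefore at least a positive number depending only on $\theta$. Now sum over $i$ and $j$. ∎

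To obtain exact constants we need a variance estimate that holds uniformly over shapes. Write $\sigma(f)$ for the standard deviation of $f$ under $\rho$.

**Lemma 4.2.** Let $\rho$ be a $\delta$-weak distribution on the spins of a subset of $V$, with $\delta$ small. Let $e=\{a,b\}$ range over a family of pairs of its sites at grid distance at most 4. Take $\kappa_e\ge0$, and put $|\kappa|^2=\sum\kappa_e^2$ and $F_0=\sum\kappa_ex_ax_b$.

(a) $\sigma(F_0)\le(1+C\delta)|\kappa|$.

(b) If $\partial_a\partial_bg\ge\kappa_e$ pointwise for every $e$, then $\sigma(g)\ge(1-C\delta)|\kappa|$.

*Proof.* Put

$$f_e=\frac{x_ax_b}{4\rho(x_a,x_b\mid\text{other spins})},\qquad F=\sum_e\kappa_ef_e.$$

Summing over $x_a,x_b$ first shows that $\mathbb E_\rho[f_eg]=\mathbb E_\rho[\partial_a\partial_bg]$ for every $g$. Hence $\mathbb E_\rho F=0$ and $\operatorname{Cov}_\rho(F,F_0)=|\kappa|^2$.

Let $K_{av}=\|\partial_a\partial_v\log\rho\|$. The conditional law in $f_e$ is proportional to $\exp(u_1x_a+u_2x_b+u_3x_ax_b)$, where $|u_i|\le\delta$ and $\|\partial_vu_i\|\le K_{av}+K_{bv}$ for $v\notin e$. Thus $r_e=f_e-x_ax_b$ satisfies

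$$\|\partial_vr_e\|\le C\delta\quad(v\in e),\qquad\|\partial_vr_e\|\le C(K_{av}+K_{bv})\quad(v\notin e).$$

Each site is in at most 40 pairs. So the matrix $(\|\partial_vr_e\|)_{v,e}$ has row and column sums at most $C\delta$, and hence operator norm at most $C\delta$. By (2), $\sigma(F-F_0)\le C\delta|\kappa|$.

Now

$$\sigma(F)^2+\sigma(F_0)^2=2|\kappa|^2+\sigma(F-F_0)^2,\qquad|\sigma(F)-\sigma(F_0)|\le\sigma(F-F_0).$$

Both $\sigma(F)$ and $\sigma(F_0)$ are therefore at most $(1+C\delta)|\kappa|$. This proves (a). For (b), use $|\kappa|^2\le\operatorname{Cov}_\rho(F,g)\le\sigma(F)\sigma(g)$. ∎

Variances determine divergences as follows. For positive distributions $P'$ and $Q$, put $g=\log(P'/Q)$, $\rho_s\propto Qe^{sg}$ and $\psi(s)=\log\mathbb E_Qe^{sg}$. Then

$$D(P'\|Q)=\psi'(1)-\psi(1)=\int_0^1s\operatorname{Var}_{\rho_s}(g)\,ds. \tag{6}$$

If $P'$ and $Q$ are $\delta$-weak, then so is every $\rho_s$.

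From now on, $e$ ranges over the pairs joined by a bridge of length at most 4. Let $\ell_e$ be the least length of a bridge joining $e$, and let $n_e$ be the number of bridges of that length joining $e$.

**Proposition 4.3.** For small $\theta$, every schedule satisfies
$$D(\lambda)\ge\frac{1-C\theta}2\sum_en_e^2\,\theta^{2\ell_e}.$$

*Proof.* Fix $j$. We first locate the optimal parameters. For $h=0$ and $J\in[0,2\theta]^{E_j}$, (4) shows that $P_{U_j}$ and $Q=P_{U_{j-1}}q_j$ are $C\theta$-weak. In particular, $|\mathbb E_QX_bX_v|\le C\theta$ for $b\ne v$. For $ab\in E_j$ with $a\in S_j$, it follows that

$$\mu_{ab}(J):=\mathbb E_QX_aX_b=\mathbb E_Q\Big[X_b\tanh\sum_vJ_{av}X_v\Big]=J_{ab}+O(\theta^2).$$

Likewise $\mu^P_{ab}:=\mathbb E_PX_aX_b=\theta+O(\theta^2)$. So $J\mapsto J+\mu^P-\mu(J)$ maps $[0,2\theta]^{E_j}$ into itself, and Brouwer's theorem gives a fixed point.

At that point the edge moments match. The node moments match too, since they vanish by symmetry. The divergence is convex in $(J,h)$ and its gradient is the difference of moments, so this $Q$ attains $D_j$.

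Let $e=\{a,b\}$ belong to stage $j$. One of its sites is in $S_j$ and the two are nonadjacent, so $\partial_a\partial_b\log Q=0$. Apply (3) to $P_{U_j}$ with $T=V\setminus U_j$. A cluster touching both $a$ and $b$ contains a bridge between them, so it has at least $\ell_e$ edges. If it has exactly $\ell_e$ edges, it is a single shortest bridge, because no proper part of a bridge is a polymer. Hence $g=\log(P_{U_j}/Q)$ satisfies

$$\partial_a\partial_bg=n_e\tanh^{\ell_e}\theta+O(\theta^{\ell_e+1})\ge(1-C\theta)n_e\theta^{\ell_e}.$$

Apply Lemma 4.2(b) in (6) and sum over $j$. ∎

When there are no very short bridges, the same expansion gives an upper bound.

**Proposition 4.4.** Let $\theta$ be small. Suppose the two-stage schedule with $S_1=U$ and $S_2=W$ has $B_2=B_3=0$. Then its redundancy $D$ satisfies
$$\sqrt{2D}\le\theta^4\Big(\sum_en_e^2\Big)^{1/2}+C\theta^5|\partial W|^{1/2}.$$

*Proof.* Apply (3) with $T=W$. No site of $W$ has two neighbors in $U$, so every polymer has at least three edges. Clusters with at most four edges are therefore single polymers, of three kinds: 3-edge paths between adjacent sites of $U$, 4-cycles, and 4-bridges. The 4-cycles have constant weight.

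Absorb the 3-edge paths into the edge parameters of a reduced MRF $Q$, which is then $C\theta$-weak. This leaves

$$\log(P_U/Q)=\text{const}+\tanh^4\theta\sum_{e=\{a,b\}}n_ex_ax_b+g',$$

where $g'$ depends only on the spins in $\partial W$ and $\|\partial_ag'\|\le C\theta^5$. In (6), bound the standard deviation of the sum by Lemma 4.2(a) and that of $g'$ by (2). The factor $1+C\theta$ is absorbed because $\sum n_e^2\le C|\partial W|$. ∎

## 5 Tradeoffs between Bridges and Width

The next proposition says that a narrow schedule must have many short bridges, whatever its shape.

**Proposition 5.1.** Let $M,N\ge3$. Every schedule of width at most $w$ satisfies
$$MN\le(\alpha w+5)\big(B_4+10B_2+10B_3+2M+2N\big)$$
with $\alpha=2$. Two-stage schedules satisfy it with $\alpha=3/2$.

*Proof.* We replace each row and column by connected sets, called *lanes*, each of which stays within one stage and detours around small obstacles. Inside the image a lane ends only near a short bridge. The width will limit how often lanes can cross.

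*Step 1: lanes.* Fix a row $i$ with $1<i<M$. For each column $c$, let $j_c$ be the largest label among
$$(i,c),\quad(i-1,c),\quad(i+1,c),$$
and let $v_c$ be the first of these three sites with that label. We *break* the row between columns $c$ and $c+1$ in two cases.

* Type 1: the $3\times2$ box formed by the two triples contains a 2-bridge.
* Type 2: it contains none, and $j_c\ne j_{c+1}$.

Consider a type 2 break, say with $j_c<j_{c+1}$. Suppose the right triple had adjacent sites $y,y'$ with $\lambda(y)>j_c\ge\lambda(y')$. Then the left neighbor of $y$, followed by $y$ and $y'$, would be a 2-bridge. So all three labels on the right exceed $j_c$. The path from $(i-1,c)$ through the right triple to $(i+1,c)$ is then a 4-bridge, and this bridge determines the break.

Where there is no break, put $j=j_c=j_{c+1}$. We connect $v_c$ to $v_{c+1}$ within $S_j$.

* If they are in the same row, they are adjacent.
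* They cannot be two rows apart. For instance, if $v_c=(i-1,c)$ and $v_{c+1}=(i+1,c+1)$, then $(i,c)$ and $(i-1,c+1)$ have labels below $j$. They would form a 2-bridge through $v_c$.
* Otherwise, up to left-right reflection, $v_c=(i,c)$ and $v_{c+1}=(r,c+1)$ with $r=i\pm1$. Then $\lambda(i,c+1)<j$. Hence $\lambda(r,c)=j$, or there would be a 2-bridge through $v_c$. We add $(r,c)$ as a *connector*.

For each maximal unbroken interval of columns, the sites $v_c$ and the connectors form a horizontal lane. Different lanes of row $i$ occupy disjoint sets of columns. Vertical lanes are defined by transposition.

*Step 2: at most two lanes per site in each direction.* Call $v=(r,c)$ a horizontal *pinch* if it lies on lanes of all three rows $r-1$, $r$ and $r+1$. Let $j=\lambda(v)$. Since row $r-1$ uses $v$, there is a column $c'$ with

$$|c'-c|\le1,\qquad\lambda(r,c')=j>\lambda(r-1,c').$$

If $c'\neq c$, then $v$ is a connector and $\lambda(r-1,c)=j$. Row $r+1$ gives a column $c''$ in the same way. The path

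$$(r-1,c'),\ (r,c'),\ \dots,\ (r,c''),\ (r+1,c'')$$

is a bridge of length $2+|c'-c''|$.

If this length is 2 or 3, the bridge determines the direction of the pinch and leaves at most three choices for $v$. If it is 4, all four neighbors of $v$ have label $j$. Then $v$ is the midpoint of four 4-bridges between opposite corners of its $3\times3$ box, and it is a pinch in at most two directions.

For each horizontal pinch $(r,c)$, delete column $c$ from the lane of row $r$. This splits that lane into at most two connected lanes. Treat vertical pinches likewise. Every site now lies on at most two lanes of each direction.

Let $b_1$, $b_2$ and $b_3$ count the type 1 breaks, type 2 breaks and pinches in both directions, and let $b=b_1+b_2+b_3$. Let $B_4'$ count the 4-bridges whose ends share a row or column, and let $B_4''=B_4-B_4'$. A 2-bridge lies in at most four boxes of size $3\times2$ or $2\times3$. Hence

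$$b_1\le4B_2,\qquad b_2\le B_4',\qquad b_3\le3(B_2+B_3)+\tfrac12B_4''. \tag{7}$$

The number of lanes is $\Lambda\le M+N+b$.

Let $\Lambda_1$ count the lanes in $S_1$. When $j_c=1$ we have $v_c=(i,c)$, so these lanes are straight and undergo no deletions. Each site of $S_1$ lies on at most one lane of each direction.

*Step 3: many crossings.* Consider the $(M-2)(N-2)$ interior sites $(i,c)$. For all but at most $3b$ of them, a single lane of row $i$ covers columns $c-1,c,c+1$, and a single lane of column $c$ covers rows $i-1,i,i+1$. These two lanes cross the $3\times3$ box around $(i,c)$ in perpendicular directions, so by planarity they share a site. Different $(i,c)$ give different pairs of lanes.

*Step 4: few crossings.* Root a tree decomposition of each stage, with bags of size at most $w+1$. The bags meeting a lane form a subtree. Call its highest bag the *top* of the lane.

If two lanes meet, their subtrees share a bag, and both tops lie on the path from that bag to the root. The lower top therefore meets both lanes. Charge each meeting pair of perpendicular lanes to the lane with the lower top, breaking ties arbitrarily. Each lane is charged at most $2(w+1)$ times, and at most $w+1$ times if it lies in $S_1$. Together with Step 3, this gives

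$$(M-2)(N-2)\le(w+1)(2\Lambda-\Lambda_1)+3b\le(2w+5)(M+N+b)-(w+1)\Lambda_1.$$

With two stages, every type 2 break is an end of a lane in $S_1$, so $\Lambda_1\ge b_2/2$. In general we use $\Lambda_1\ge0$. In both cases (7) yields

$$(M-2)(N-2)\le(\alpha w+5)B_4+(2w+5)(7B_2+7B_3+M+N).$$

The claim follows from $2w+5\le\frac43(\alpha w+5)$ and $MN\le(M-2)(N-2)+2(M+N)$. ∎

The first theorem is now immediate.

*Proof of Theorem 3.1.* Propositions 4.1 and 5.1 give
$$\Delta_\infty(w)\ge\frac{\gamma'(\theta)}{10(2w+5)}\ge\frac{\gamma'(\theta)}{70w}.$$
For the upper bound take $n_L=n_S=w$, and let $Q$ be the reduced MRF with $J=\theta$ and $h=0$. Then $P_U/Q=Z/\mathbb E_QZ$, where $Z$ is as in Section 2.2 with $T=W$. At most $MN/w$ edges join $U$ to $W$, so this ratio is at most $e^{2\theta MN/w}$. ∎

## 6 Example: Perforated Strips

Consider a band with rows $1,\dots,n$. A *front* is a function $\varphi:\{1,\dots,n\}\to\mathbb Z$ with $|\varphi(i+1)-\varphi(i)|\le1$. Choose a front $z$ with values in $\{-1,0,1\}$, a set $R$ of rows and a spacing $L$. The *posts* are the sites of the band of the form
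$$(i,\ z(i)+mL),\qquad i\in R,\quad m\in\mathbb Z.$$
Removing the posts lowers the treewidth even when $L$ is large.

**Lemma 6.1.** Suppose any $L+2$ consecutive rows include at most $r$ rows of $R$. Then the band without its posts has treewidth at most $n-|R|+r$.

*Proof.* Given fronts $\varphi\le\varphi'$, we can pass from one to the other through fronts, raising one value by 1 at each step. Indeed, raise a smallest value among the rows where $\varphi<\varphi'$. If that row is $i$, a neighboring row $i'$ with $\varphi(i')=\varphi(i)-1$ would satisfy $\varphi(i')=\varphi'(i')\ge\varphi'(i)-1\ge\varphi(i)$, which is impossible.

Move in this way from $z$ to $z+L$ through the fronts
$$\varphi_s(i)=\operatorname{median}\{z(i),\ s-i,\ z(i)+L\},\qquad s=0,1,2,\dots$$
A front between $\varphi_s$ and $\varphi_{s+1}$ agrees with $z$ or $z+L$ in every row, except possibly the $L+2$ rows with $-1\le s-i\le L$. It therefore passes through at most $n-|R|+r$ sites of the band that are not posts.

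Repeat with translates to sweep the whole band. For each step, form a bag from the sites of the current front and the new site, omitting posts and points outside the band. Every remaining site lies in consecutive bags. A horizontal edge is covered when its row advances across it. A vertical edge is covered when the later of its two rows reaches its column. ∎

For the second theorem, sparse single pixels suffice. The cost of each post tends to zero with its isolation, while its effect on the treewidth does not.

*Proof of Theorem 3.2.* Let $\gamma=\gamma(\theta)$ be as in Theorem 3.1. By (F2), choose $d\ge2$ with $m_d^2\le\gamma/42$. For $w\ge30d$, put

$$n=w+\Big\lceil\frac w{3d}\Big\rceil,\qquad L=\Big\lfloor\frac w2\Big\rfloor,\qquad z\equiv0,\qquad R=d\mathbb Z\cap[1,w-d].$$

Here $|R|\ge w/d-2$, and we may take $r\le w/(2d)+2$. A strip of height $n$ without its posts thus has treewidth at most $w-w/(6d)+5\le w$.

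Given $n_L,n_S\le w$, use lines of height $n_L$ and strips of height $n$, and add the posts to the cutset. Code each post as a fair bit. The posts have density at most $1/(dL)\le3/(dw)$, and each is at $\ell^\infty$ distance at least $d$ from the rest of the cutset. A spin of mean $m$ has divergence at most $m^2$ from a fair bit. By the chain rule and (F2), the posts add at most $3m_d^2/(dw)\le\gamma/(14dw)$ to the redundancy per pixel.

For fixed $N$, the Markov chain of rows approaches stationarity away from the top and bottom, by the Perron–Frobenius theorem. So (1) gives the contribution of the lines as $M\to\infty$. By data processing, $I_n\le I_{n_S}$. Replacing $n_S$ by $n$ therefore multiplies (1) by at most

$$\frac{n_L+n_S}{n_L+n}\le\frac{2w}{2w+w/(3d)}\le1-\frac1{7d}.$$

Minimize over $n_L,n_S$ and let $N\to\infty$. Since $\Delta_{\rm LS}(w)\ge\gamma/w$,

$$\Delta_2(w)\le\Big(1-\frac1{7d}\Big)\Delta_{\rm LS}(w)+\frac{\gamma}{14dw}\le\Big(1-\frac1{14d}\Big)\Delta_{\rm LS}(w).\qquad∎$$

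To meet the converse we use dominoes, which allow the height of a band to be nearly doubled. Let $z$ have period 8, with

$$(z(1),\dots,z(8))=(-1,-1,0,0,1,1,0,0),\qquad R=\{i:5\le i\le n-4,\ z(i)\ne0\}.$$

For $L=7$, one vertical period of the posts looks like this.

```
# . . . . . . # . . . . . .
# . . . . . . # . . . . . .
. . . . . . . . . . . . . .
. . . . . . . . . . . . . .
. . # . . . . . . # . . . .
. . # . . . . . . # . . . .
. . . . . . . . . . . . . .
. . . . . . . . . . . . . .
```

For $L\ge7$, the components of the set of posts are dominoes or single sites. They are at grid distance at least 5 from one another and from all rows outside the band. Also $|R|\ge n/2-4$, so Lemma 6.1 bounds the treewidth by $n/2+L+6$.

*Proof of Theorem 3.3.* *Lower bounds.* A pair with $\ell_e\le3$ contributes at least $\theta^6$ to the sum in Proposition 4.3, and it is joined by at most $C$ bridges of length at most 4. A pair with $\ell_e=4$ contributes at least $n_e\theta^8$. For small $\theta$, therefore,

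$$D(\lambda)\ge\tfrac12(1-C\theta)\,\theta^8\,(B_4+10B_2+10B_3).$$

Proposition 5.1 now gives

$$\Delta_2(w)\ge\frac{(1-C\theta)\theta^8}{3w+10},\qquad\Delta_\infty(w)\ge\frac{(1-C\theta)\theta^8}{4w+10}.$$

For the restricted classes, consider the pairs of sites two columns apart in a row that borders a later stage. They have $\ell_e=4$. Their contribution to $\sum n_e^2$ per pixel tends to

* $4/(1+n_S)$ for lines with $n_L=1$, where $n_e=2$;
* $2/(n_L+n_S)$ for lines with $n_L\ge2$;
* $1/n$ for 1-sided blocks of height $n$.

Proposition 4.3 gives the stated lower bounds on $\Delta_{\rm thin}$, $\Delta_{\rm LS}$ and $\Delta_{\rm 1S}$.

*Upper bounds for lines and strips.* When $n_S\ge4$, the pairs just listed are the only ones joined by bridges of length at most 4. Proposition 4.4, with $(n_L,n_S)=(1,w)$ and $(w,w)$, gives the matching upper bounds.

*Two stages.* Put
$$L=7+\lceil\theta^{2/3}w\rceil,\qquad n=2(w-L-6)=2w(1-O(\varepsilon)).$$
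Alternate lines of height $w$ with strips of height $n$. Let $U$ consist of the lines and the domino posts of the strips. This schedule has width at most $w$.

No bridge of length at most 4 ends at a post. So $B_2=B_3=0$, and $\sum n_e^2$ per pixel tends to $2/(w+n)$. The limiting density of $\partial W$ is at most $2/(w+n)+1/L\le C\theta^{-2/3}/w$. By Proposition 4.4,

$$\sqrt{2\Delta_2(w)}\le\theta^4\sqrt{\frac2{w+n}}+\frac{C\theta^{4+2/3}}{\sqrt w}.$$

Thus $\Delta_2(w)\le(1+O(\varepsilon))\theta^8/(3w)$.

*Three stages.* Give both lines and strips height $n$, and place domino posts in both. Let $S_1$ be all the posts, $S_2$ the rest of the lines, and $S_3$ the rest of the strips. The width is again at most $w$.

Proposition 4.4 with $U=U_1$ has an empty sum. It bounds $D_1$ per pixel by $C\theta^{10}/L\le C\theta^{8+4/3}/w$.

Conditioning a reduced MRF on $U_2$ on the spins of $U_1$ gives a distribution of the form (5). By the chain rule, $D_2$ is at most the two-stage redundancy of the cutset $U_2$. The preceding calculation, with period $2n$ in place of $w+n$, bounds this per pixel by $(1+O(\varepsilon))\theta^8/(4w)$.

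Finally, $\Delta_\infty\le\Delta_k\le\Delta_3$ for every $k\ge3$. ∎

## 7 Concluding Remarks

For the zero-field ferromagnetic Ising model, redesigning the cutset cannot change the order $1/w$ of the redundancy. At high temperature and large width, the available gains are now known exactly. The thick lines of [1] gain a factor of 4 over lines of height one. The best cutset gains a further factor of $3/2$. A third stage raises that factor to 2, and more stages add nothing to leading order. Equivalently, three stages match the best lines and strips with about half the exponent in the size of the BP tables.

The results have three limitations. First, the converse concerns coding distributions of the form (5), and it does not apply to codes with longer contexts or hidden variables.

Second, the constructions use BP on overlapping bags, whereas [1] describes BP on disjoint supernodes. The lower bounds also hold for trees of disjoint supernodes of size at most $w$, since Step 4 of Proposition 5.1 applies unchanged. We do not claim the improvements in that setting.

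Third, the gains are asymptotic in $w$, and we have not shown an improvement at the small widths simulated in [1]. It remains open to find the optimal constant at a fixed temperature, and to decide whether lines and strips are suboptimal for $\theta>\theta_c$.
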